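# Stability of Dead-Zone Neural Modeling via Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Li and Yu model crude oil blending by a two-layer neural network trained with a dead-zone law. They assume that the regressor and the modeling uncertainty are bounded, and they set the dead-zone threshold from these bounds. Their theorem says that the weights and the modeling error stay bounded, and that the asymptotic mean squared error is at most the threshold. We give a simpler proof under the same assumptions. When the uncertainty is appended to the weight error as one more coordinate, a full learning step becomes part of an orthogonal projection. The theorem then follows from Pythagoras' theorem, convexity and one telescoping sum. The proof also allows a smaller threshold, and it bounds the limit superior of the squared error itself.

***Keywords*—** Neural networks, dead zone, stability, orthogonal projection, crude oil.

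## I. Introduction

THE quality of a crude oil blend is not exactly the volume average of the qualities of its components, so blending models are fitted to plant records. A neural network cannot reproduce the plant exactly, and the remaining mismatch may cause the weights to drift. A dead zone prevents this by suspending learning while the error is small. Li and Yu [1] proposed such a law and proved its stability.

The usual analysis of dead-zone laws comes from adaptive control [2], [3]. It expands the squared weight error, estimates the cross term between error and disturbance, and bounds the step size. The proof in [1] follows this pattern. Related one-step inequalities appear in worst-case analyses of gradient descent [4], in the $H^\infty$ theory of LMS and backpropagation [5], and in the energy-conservation approach to adaptive filters [6]. Finite termination of threshold-driven learning goes back to Novikoff [7] and Yakubovich [8].

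A second line of work reads linear learning rules as projections, following Kaczmarz [9]. Herman, Lent and Hurwitz [10] made noisy linear equations consistent by adding residual variables. Freund and Schapire [11] used extra coordinates to analyze the perceptron on inseparable data, and Crammer et al. [12] did so for passive-aggressive learning.

In this paper we apply the extra coordinate of [10]–[12] to the law of [1]. The device is borrowed, and our one-step inequality is of the kind found in [4]–[6]. The contribution is the resulting proof of the full theorem of [1], which needs no cross-term estimate and yields all conclusions from one inequality. No result from the references is used in it.

## II. Crude Oil Blending

Let $p_i$ and $x_i$ be the API gravity and the volume fraction of the $i$th feed stock. The gravity of the product is

$$p_f=\sum_i p_ix_i+\Delta, \tag{1}$$

where $\Delta$ is an unknown departure from ideal mixing. The flow rates and gravities measured at time $k=1,2,\dots$ form the input $X(k)\in R^n$. The scalar output $y(k)$ is either $p_f$ or $\Delta$. The analysis below uses no other property of the process.

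## III. Modeling via Discrete-Time Neural Networks

The model of [1] and its error are

$$\hat y(k)=V_k\phi[W_kX(k)],\qquad e(k)=\hat y(k)-y(k), \tag{2}$$

where $W_k\in R^{m\times n}$, $V_k\in R^{1\times m}$, and $\phi$ applies a differentiable sigmoid to each coordinate. We write $\phi_k=\phi[W_kX(k)]$, and $\phi_k'$ for the diagonal Jacobian of $\phi$ at $W_kX(k)$. Matrices carry the Frobenius inner product and norm, and pairs carry the sum of the two inner products.

Fix reference weights $W^*$ and $V^0$, of which $V^0$ is chosen by the user. Define the mismatch $\delta$, the linearization remainder $\varepsilon$ and the total uncertainty $\zeta$ by

$$
\begin{aligned}
\delta(k)&=V^0\phi[W^*X(k)]-y(k),\\
\varepsilon(k)&=\phi_k-\phi[W^*X(k)]-\phi_k'(W_k-W^*)X(k),\\
\zeta(k)&=V^0\varepsilon(k)+\delta(k).
\end{aligned} \tag{3}
$$

Collect the weight errors and the update directions as

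$$\theta_k=(W_k-W^*,\;V_k-V^0),\qquad g_k=\big(\phi_k'V^{0T}X^T(k),\;\phi_k^T\big).$$

We call $g_k$ the regressor. Since $\langle\theta_k,g_k\rangle=V^0\phi_k'(W_k-W^*)X(k)+(V_k-V^0)\phi_k$, the definitions (3) give

$$e(k)=\langle\theta_k,g_k\rangle+\zeta(k). \tag{4}$$

The learning law with gain $\eta$ and threshold $D$ is

$$
\begin{aligned}
W_{k+1}&=W_k-\eta_ke(k)\phi_k'V^{0T}X^T(k),\\
V_{k+1}&=V_k-\eta_ke(k)\phi_k^T,
\end{aligned} \tag{5}
$$

where

$$\eta_k=\frac{s_k}{1+\|g_k\|^2},\qquad s_k=\begin{cases}\eta,& e^2(k)\ge D,\\ 0,& e^2(k)<D.\end{cases}$$

In other words, $\theta_{k+1}=\theta_k-\eta_ke(k)g_k$. As in [1], we assume that there are finite constants $\kappa$ and $\bar\zeta$ with

$$\|g_k\|^2\le\kappa,\qquad \zeta^2(k)\le\bar\zeta\qquad\text{for all }k. \tag{6}$$

In [1] these constants are the maxima over $k$, and the threshold is

$$D=\frac{\eta}{\pi}\bar\zeta=(1+\kappa)^2\bar\zeta,\qquad\text{where }\pi=\frac{\eta}{(1+\kappa)^2}. \tag{7}$$

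This threshold is at least $(1+\kappa)\bar\zeta$, so the following statement contains Theorem 1 of [1]. We write $L_k=\|\theta_k\|^2$ and $t_+=\max(t,0)$.

***Theorem 1:*** Let the network (2) be trained by (5) with $0<\eta\le1$. Assume (6), and let $D\ge(1+\kappa)\bar\zeta$. Then for every $T\ge1$,

$$L_{T+1}+\frac{\eta}{1+\kappa}\sum_{k=1}^T\big(e^2(k)-D\big)_+\le L_1. \tag{8}$$

Consequently $e(k)$, $W_k$ and $V_k$ are bounded, and

$$J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^Te^2(k)\le\limsup_{k\to\infty}e^2(k)\le D. \tag{9}$$

*Proof:* Fix $k$ and put $z=(\theta_k,\zeta(k))$ and $h=(g_k,1)$. By (4), $\langle z,h\rangle=e(k)$. The component of $z$ orthogonal to $h$ is therefore $z-e(k)h/\|h\|^2$. Its first block,

$$\theta^+=\theta_k-\frac{e(k)\,g_k}{1+\|g_k\|^2},$$

is the result of a full learning step. By Pythagoras' theorem and (6),

$$\|\theta^+\|^2\le\|z\|^2-\frac{e^2(k)}{\|h\|^2}\le L_k+\bar\zeta-\frac{e^2(k)}{1+\kappa}.$$

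The actual step is $\theta_{k+1}=(1-s_k)\theta_k+s_k\theta^+$ with $0\le s_k\le 1$. Convexity of the squared norm gives

$$L_k-L_{k+1}\ge s_k\Big(\frac{e^2(k)}{1+\kappa}-\bar\zeta\Big)\ge\frac{s_k\big(e^2(k)-D\big)}{1+\kappa}=\frac{\eta\big(e^2(k)-D\big)_+}{1+\kappa}, \tag{10}$$

where the equality is the definition of $s_k$. Summing over $k$ gives (8).

By (8), $L_k\le L_1$, so the weights are bounded. Also $(e^2(k)-D)_+$ is summable and hence tends to zero. Thus $e(k)$ is bounded and $\limsup e^2(k)\le D$. The limit superior of the averages of a sequence is at most that of the sequence, which gives (9). ∎

*Remark 1:* The proof in [1] expands $L_{k+1}-L_k$ and applies Young's inequality to the cross term. It then needs three estimates of the step size:

$$\eta_k\le\eta,\qquad \eta_k\ge\frac{\eta}{1+\kappa},\qquad 1-\eta_k\|g_k\|^2\ge\frac1{1+\kappa}.$$

It treats times inside and outside the dead zone separately, first for boundedness and again for the average. In the proof above, these calculations are replaced by the observation that the normalizer $1+\|g_k\|^2$ is the squared length of $h$. The dead zone enters only through the last equality in (10).

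*Remark 2:* The textbook argument [3], applied to (5), expands the square to obtain

$$L_k-L_{k+1}\ge\eta_k\big(e^2(k)-2e(k)\zeta(k)\big).$$

It asks for $D\ge4\bar\zeta$, so it misses the threshold (7) when $\kappa<1$ and $\bar\zeta>0$. It can be adapted to (7) by keeping the sharper bound $\eta_k\|g_k\|^2\le\kappa/(1+\kappa)$. That route still needs the cross-term estimate and a lower bound on $\eta_k$, and it must treat $\kappa=0$ separately. Our proof needs none of these steps. We do not claim that the threshold $(1+\kappa)\bar\zeta$ is optimal; for $\kappa>3$ and $\bar\zeta>0$, the textbook threshold is smaller.

*Remark 3:* If $D>(1+\kappa)\bar\zeta$, learning stops after finitely many updates, as in [7], [8]. Indeed, by the first inequality in (10), each step with $s_k=\eta$ lowers $L_k$ by at least $\eta\big(D/(1+\kappa)-\bar\zeta\big)$. For the threshold (7) with $\kappa\bar\zeta>0$, there are at most $L_1/(\eta\kappa\bar\zeta)$ such steps. After the last one the weights are constant and $e^2(k)<D$. The final weights need not equal $W^*$ and $V^0$.

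## IV. Application Study

Assumption (6) is a hypothesis both in [1] and in Theorem 1. It may look circular, because $\varepsilon(k)$ contains $W_k$, whose boundedness is a conclusion. We show that for the usual sigmoids it follows from boundedness of the data alone. This section is not needed for the proof of Theorem 1.

***Proposition 1:*** Let the sigmoid $\sigma$ be $\tanh t$ or $1/(1+e^{-t})$. Suppose that $\|X(k)\|\le r$ and $|y(k)|\le Y$ for all $k$. Then (6) holds for every sequence of weights, with

$$\kappa=m+r^2\|V^0\|^2,\qquad \bar\zeta=\Big(Y+\|V^0\|\big(2\sqrt m+r\|W^*\|\big)\Big)^2. \tag{11}$$

*Proof:* Both functions satisfy $|\sigma|\le1$. Their derivatives are $1/\cosh^2t$ and $1/(4\cosh^2(t/2))$. Since $\cosh^2t\ge1+t^2$, both satisfy $0\le\sigma'(t)\le1/(1+t^2)$. In particular $\sigma'(t)\le1$ and $|t\sigma'(t)|\le1$. Hence

$$\|g_k\|^2=\|\phi_k'V^{0T}\|^2\|X(k)\|^2+\|\phi_k\|^2\le r^2\|V^0\|^2+m.$$

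By (3),

$$\zeta(k)=V^0\big(\phi_k-\phi_k'W_kX(k)+\phi_k'W^*X(k)\big)-y(k).$$

The three vectors in parentheses have norms at most $\sqrt m$, $\sqrt m$ and $r\|W^*\|$. This gives the second bound. ∎

The blending study in [1] uses eight inputs, five $\tanh$ units and $\eta=1$. For bounded records, Proposition 1 with $m=5$ shows that admissible thresholds exist and do not depend on the course of training. The constants (11) are crude, and we do not claim that the numerical threshold used in the experiments of [1] meets the condition of Theorem 1.

## V. Conclusion

The stability theorem of Li and Yu follows from one orthogonal projection in a space with one extra coordinate. Under their boundedness assumptions and with $0<\eta\le1$, the proof covers every threshold $D\ge(1+\kappa)\bar\zeta$, including their value $(1+\kappa)^2\bar\zeta$. It also shows that the excess of the squared error over the threshold is summable. For $\tanh$ and logistic networks, the assumptions hold whenever the data are bounded.
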